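# Square-Root Regret for Concave Nonlinear Dynamics without Optimism or Model Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for optimism and posterior sampling in model-based reinforcement learning scale with the eluder dimension, which is exponential even for small ReLU networks. A proposed alternative is to plan with a stable mean estimate and explore conservatively. We prove that this approach attains global optimality in concave control systems with Gaussian process noise, a class that includes input-convex ReLU dynamics. Our algorithm plans greedily in the posterior-mean model and draws each action from an ellipsoid fitted to that model's action values. Its regret against the best closed-loop policy is $\tilde O(\sqrt{T\log|\mathcal F|})$ times a polynomial in the horizon, the action dimension and the regularity constants. No eluder dimension or coverage coefficient appears. On the same class, optimism, posterior sampling and planning with any weighted ensemble suffer linear regret for exponentially many episodes. We also show that the process noise is essential: every $\sqrt T$ bound that is polynomial in the other parameters must grow polynomially with the ratio of state range to noise level.

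## 1 Introduction

A model-based agent fits the dynamics of its environment and plans with the fit. Its data describe only what it has tried, so provably efficient methods usually add directed exploration. Optimism plans in the most favorable plausible model, and posterior sampling (PSRL) plans in a random one. Both have regret $\tilde O(\sqrt{d_ET})$, where $d_E$ is the eluder dimension [2, 3]. For neural networks this bound says little, because $d_E$ is exponential already for one ReLU layer [4].

Zhang [1] attributed the difficulty to over-exploration and proposed Conservative Dual Policy Optimization (CDPO). It replaces the sampled model by a stable reference model and a posterior average. This raises a basic question. *Can an agent that plans with its mean estimate reach $\sqrt T$ regret on nonlinear dynamics where optimism and sampling fail?* The bound stated in [1] still contains $d_E$, and Section 3 shows that it does not hold in general. Some structure is necessary, since unrestricted ReLU problems are exponentially hard for every algorithm [4].

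We answer the question affirmatively for concave control systems. These include linear systems with convex costs, convex-monotone systems [7], and the input-convex neural dynamics used in model-predictive control [5, 6]. Our algorithm, *Mean-Model Ellipsoidal Policy Optimization* (MEPO), solves one planning problem per episode in the posterior-mean model. It then randomizes each action using only the action values at the current state.

The main step is to show that such local exploration suffices. The optimal trajectory may lie far from all observed data. A trajectory that moves only a small fraction of the way toward it is covered by the process noise, and by concavity it gains at least the same fraction of the optimality gap. Hence on-policy prediction error controls global regret (Theorem 5.2).

To our knowledge, this is the first polynomial $\sqrt T$ regret bound for closed-loop control of unknown input-convex dynamics. Two lower bounds complement it. Theorem 3.1 rules out the standard planners, and Theorem 5.4 shows that the dependence on the noise cannot be removed.

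## 2 Background

### 2.1 Model-Based Reinforcement Learning

An episode has $H$ steps and starts from a fixed state $s_1$. States lie in $\mathbb R^n$. Actions lie in a compact convex set $\mathcal A\subset\mathbb R^d$ with nonempty interior. The dynamics are
$$s_{h+1}=f_h^*(s_h,a_h)+w_h,\qquad w_h\sim\mathcal N(0,\sigma^2I)\ \text{independently},$$
where $f^*$ is an unknown member of a known class $\mathcal F$. The rewards $r_h(s,a)$ and the terminal reward $r_{H+1}(s)$ are known. An unknown noisy reward can be represented as an extra state coordinate.

We also allow an observed signal $\xi_h$, such as weather or a price. It is a finite Markov chain with known law, unaffected by the actions and independent of the noise. Every function with subscript $h$ may depend on $\xi_h$, and we suppress this argument. States and rewards are assumed integrable under every policy and model considered.

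A *mixture* is a finite convex combination of functions in $\mathcal F$. The optimal values of a model $f$ are $V^f_{H+1}=r_{H+1}$ and
$$Q^f_h(s,a)=r_h(s,a)+\mathbb E\,V^f_{h+1}\big(f_h(s,a)+w_h\big),\qquad V^f_h(s)=\max_{a\in\mathcal A}Q^f_h(s,a).$$

### 2.2 Cumulative Regret

Let $J(\pi)$ be the expected return in the true system, and let $\pi^*$ be optimal among all history-dependent policies. If the agent runs $\pi_t$ in episode $t$, then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E\big[J(\pi^*)-J(\pi_t)\big].$$
The Bayesian regret averages this over a prior on $f^*$. Throughout, $\ell=\log(2HT)$, and $c$ denotes positive universal constants.

### 2.3 Concave Dynamics

Fix a closed convex cone $\mathcal P\subset\mathbb R^n$ and write $s\succeq s'$ when $s-s'\in\mathcal P$. Rewards are continuous, concave in $(s,a)$, and nondecreasing in $s$ for this order.

**Definition 2.1.** A continuous model $f$ is *concave* if $s\succeq s'$ implies $f_h(s,a)\succeq f_h(s',a)$, and if
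$$f_h\big((1-\alpha)x+\alpha x'\big)\succeq(1-\alpha)f_h(x)+\alpha f_h(x')$$
for all state-action pairs $x,x'$ and all $\alpha\in[0,1]$.

The cone $\{0\}$ gives affine dynamics. The cone $-\mathbb R^n_+$ gives dynamics and costs that are convex and nondecreasing in the state. This covers ReLU networks of any depth with nonnegative weights on the state and hidden units, and arbitrary action weights and biases.

Mixtures of concave models are concave. By backward induction, $V_h^f$ is concave and nondecreasing whenever $f$ is concave.

## 3 Provable Model-Based Reinforcement Learning

**Greedy Model Exploitation.** Planning in a fitted model with added action noise gives $\sqrt T$ regret for the linear-quadratic regulator [8, 9]. In general MDPs, guarantees for local improvement require the data to cover the optimal policy's states [10].

**Optimism and Posterior Sampling.** Both methods execute a policy that is optimal for a single model. If that model is wrong, the episode may refute it and teach nothing about the others.

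**Conservative Updates.** CDPO first plans in the least-squares model. It then maximizes the posterior-mean value, or an ensemble average, in a total-variation trust region. Its regret proof sums confidence widths along policies that are never executed, which the eluder argument does not permit.

The claimed bound can indeed fail. Take $H=1$, $\mathcal A=[0,1]$, reward equal to the next state, and $f(a)=\pm a$. Give $-a$ prior mass $3/4$ and resolve least-squares ties in its favor. CDPO plays $a=0$ forever and has Bayesian regret $T/4$. We use no theorem of [1].

**Complexity Measure and Over-Exploration.** Concavity does not rescue these methods. Thompson sampling is known to fail in high-dimensional convex bandits [14], and the next example covers all the planners above at once.

**Theorem 3.1 (Planning with Mixtures Fails).** *For every $d\ge2$ there is a class of $2^{d-1}$ concave models with $H=n=\sigma=1$ and the following properties.*

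1. *Each model is a ReLU network with $O(d)$ units and values in $[-1,1]$.*
2. *The eluder dimension at scale $1/2$ is at least $2^{d-1}-1$.*
3. *Suppose every action an algorithm plays is optimal for some mixture of the models. Under the uniform prior, its Bayesian regret is at least $T/8$ for all $T\le2^{d-2}$.*

Part 3 applies to optimism, PSRL, greedy planning and ensemble planning. It also applies to CDPO. An optimal conservative update puts mass only on actions optimal for the reference model or the mean, because any other mass can be moved to a maximizer of the mean without enlarging the total-variation distance. On this class, MEPO has regret $\tilde O(d^2\sqrt T)$.

## 4 Mean-Model Ellipsoidal Policy Optimization

### 4.1 MEPO Framework

**Reference Update.** Let $\phi$ be a finitely supported prior on $\mathcal F$, and let $\mathcal H_t$ contain the transitions observed before episode $t$. The reference model is the mean of a tempered posterior:
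$$\phi_t(f)\propto\phi(f)\exp\Big(-\frac1{8\sigma^2}\sum_{(h,s,a,s')\in\mathcal H_t}\|s'-f_h(s,a)\|^2\Big),\qquad\hat f_t=\sum_f\phi_t(f)f.\tag{1}$$
As in [1, 3], we assume a planning oracle, which returns $Q^{\hat f_t}$.

**Ellipsoidal Update.** Let $Z$ have density $\rho(z)\propto(1-\|z\|^2)_+^{d+2}$ on the unit ball $\mathbb B\subset\mathbb R^d$. Given a continuous concave $\hat Q:\mathcal A\to\mathbb R$ and a temperature $\theta>0$, solve
$$\max_{m,\;B\succ0}\ \mathbb E\,\hat Q(m+BZ)+\theta\log\det B\quad\text{subject to}\quad m+B\mathbb B\subset\mathcal A.\tag{2}$$
This is a concave maximization in $O(d^2)$ variables, and a maximizer exists by compactness. Let $p_\theta(\hat Q)$ be the law of $m+BZ$ at a measurably chosen maximizer. Up to a constant, $\log\det B$ is its entropy.

The temperature is random. Fix $\tau>0$ and $K=\lceil\log_2T\rceil$. Choose $j\in\{1,\dots,K\}$ with probability $2^{-j-1}$, and choose $j=0$ otherwise. Then sample from $p_{2^j\tau}(\hat Q)$. Call the resulting distribution $p(\hat Q)$.

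### 4.2 Algorithm

> **Algorithm 1 (MEPO).** Input: prior $\phi$ and base temperature $\tau$. For $t=1,\dots,T$:
> 1. Compute $\hat f_t$ by (1) and plan in it.
> 2. For $h=1,\dots,H$, observe $s_h$ and play $a_h\sim p\big(Q_h^{\hat f_t}(s_h,\cdot)\big)$.
> 3. Add the observed transitions to the history.

The policy depends on the posterior only through its mean.

## 5 Analysis

Complete proofs are in Appendices A and B.

### 5.1 Global Optimality of MEPO

Besides concavity, we use versions of the Lipschitz and boundedness conditions of [1, 3] that allow unbounded states.

**Assumption 5.1.**

1. Every model in $\mathcal F$ is concave.
2. For every mixture $f$ and every $h$, the optimal value $V_h^f$ is $L$-Lipschitz in $s$.
3. There is a convex function $b$ with $\|f_h(s,a)-f_h^*(s,a)\|\le b(s)$ for all $f\in\mathcal F$, $h$ and $a$. Under every policy in the true system, $\mathbb E\exp(b(s_h)^2/C^2)\le2$.
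4. The trajectories of any two policies, run in the true system with the same signals and noise, satisfy $\mathbb E\exp(\|s_h-s_h'\|^2/D^2)\le2$.

Thus $C$ measures how much the models disagree, and $D$ measures how far control can move the state. For a trajectory, put
$$e(f)=\sum_{h=1}^H\|f_h(s_h,a_h)-f_h^*(s_h,a_h)\|^2,$$
and write $e_t(f)$ for its value in episode $t$. Let $f^\circ$ be an atom of $\phi$ with $\mathbb E\,e(f^\circ)\le\sigma^2/T$ under every policy, and let
$$\Lambda\ge1+\log\big(1/\phi(f^\circ)\big).$$
For finite $\mathcal F$, the uniform prior and $f^\circ=f^*$ give $\Lambda=1+\log|\mathcal F|$. For infinite classes, one uses a uniform prior on a net.

**Theorem 5.2 (Expected Regret of MEPO).** *Under Assumption 5.1, let the references $\hat f_t$ be any mixtures chosen from past data, and put $\mathcal E=\sum_t\mathbb E\,e_t(\hat f_t)$. Then*
$$\mathrm{Regret}(T)\le c\Big(1+\frac{D\ell}\sigma\Big)\Big(dH\ell\,\tau T+\frac{d^2L^2(\mathcal E+HC^2)}\tau\Big).\tag{3}$$
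*With the reference (1) and $\tau=L(\sigma+C)\sqrt{d\Lambda/T}$,*
$$\mathrm{Regret}(T)\le c\,\ell^2\Big(1+\frac D\sigma\Big)L(\sigma+C)\,H\sqrt{d^3\Lambda T}.\tag{4}$$

*Proof sketch.* At each state, consider the gain available from changing one action when the next state is valued by $V^{\hat f_t}$. The ellipsoidal update bounds this gain by the squared prediction error at that state. Summing the gains along the optimal trajectory would bound the regret, but the agent has no data there. We sum them instead along $(1-\alpha)s_h+\alpha s_h^*$, with $\alpha$ of order $\sigma/D$ up to a logarithm. The noise covers these states, and concavity limits the loss to a factor $1/\alpha$. ∎

Inequality (3) reduces control to online regression of the dynamics. Both bounds hold for each fixed $f^*$, and neither requires smoothness or strong concavity.

**Corollary 5.3 (Input-Convex Dynamics).** *Let $\mathcal F$ consist of the ReLU networks of Section 2.3, with $P$ parameters $\vartheta\in[-R,R]^P$, and let $s_1=0$. Suppose the networks and rewards are $1$-Lipschitz in $s$, and*
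$$\|f_\vartheta(0,a)\|\le R,\qquad\|f_\vartheta(s,a)-f_{\vartheta'}(s,a)\|\le R(1+\|s\|)\|\vartheta-\vartheta'\|_\infty.$$
*Then MEPO has regret $\mathrm{poly}(n,d,H,R,\sigma,1/\sigma)\cdot\tilde O(\sqrt{PT})$.*

*Proof.* Mixtures are $1$-Lipschitz in $s$, so $L\le H+1$. Since $\|s_h\|\le HR+\sum_i\|w_i\|$, we may take $b(s)=2R+2\|s\|$ and $C,D=O(H(R+\sigma\sqrt n))$. A parameter net of inverse-polynomial resolution gives $\Lambda=\tilde O(P)$. Apply (4). ∎

### 5.2 Necessity of Process Noise

The factor $D/\sigma$ in (4) grows when the noise is small relative to the state range. A factor of this kind is unavoidable.

**Theorem 5.4 (Lower Bound).** *For every sufficiently large $H$, there is a finite class satisfying Assumption 5.1 with*
$$\sigma=L=1,\qquad C=3,\qquad n,\,d,\,\log|\mathcal F|\le\mathrm{poly}(H),\qquad D\le2^H\mathrm{poly}(H),$$
*and there is a $T\le8^H\mathrm{poly}(H)$, such that every algorithm has Bayesian regret at least $c\,2^{H/2}\sqrt T$ under the uniform prior.*

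Consequently, a bound of the form $(D/\sigma)^\gamma\sqrt T$ that is polynomial in the other parameters and $\log T$ requires $\gamma\ge1/2$. Theorem 5.2 attains $\gamma=1$.

## 6 Conclusions & Future Work

In noisy concave systems, planning with the mean model and exploring one step at a time gives $\sqrt T$ regret. This holds even when the eluder dimension is exponential and optimism and posterior sampling fail.

The guarantee is statistical: it assumes a planning oracle and access to the posterior mean. We make no claim of monotonic improvement between episodes. The optimal exponent of $D/\sigma$ in $[1/2,1]$ remains open, as does the best dependence on $d$ and $H$.

## Appendix A: Proofs

### A.1 Proof of Theorem 5.2

Fix an episode and condition on the past. Write $\pi$ for its policy, $\hat f$ for its reference, $\hat V=V^{\hat f}$ and $\hat Q=Q^{\hat f}$. Define
$$\tilde Q_h(s,a)=r_h(s,a)+\mathbb E\,\hat V_{h+1}\big(f_h^*(s,a)+w_h\big),$$
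$$g_h=\tilde Q_h-\hat Q_h,\qquad\Delta_h(s)=\big(\max_a\tilde Q_h(s,a)-\hat V_h(s)\big)_+.$$
The function $\tilde Q_h$ is concave, because $f^*$ is concave and $\hat V_{h+1}$ is concave and nondecreasing. Also $|g_h|\le L\|\hat f_h-f_h^*\|$, so $\Delta_h(s)\le Lb(s)$.

**Step 1: an intermediate trajectory.** Run $\pi$ and $\pi^*$ in the true system with common signals and noise, obtaining $(s_h,a_h)$ and $(s_h^*,a_h^*)$. Set
$$\alpha=(1+6D\ell/\sigma)^{-1},\qquad(\bar s_h,\bar a_h)=(1-\alpha)(s_h,a_h)+\alpha(s_h^*,a_h^*).$$
Concavity of $f^*$ gives $\bar s_{h+1}\preceq f_h^*(\bar s_h,\bar a_h)+w_h$. Since $\hat V_{h+1}$ is nondecreasing,
$$\mathbb E\big[r_h(\bar s_h,\bar a_h)+\hat V_{h+1}(\bar s_{h+1})\big]\le\mathbb E\,\tilde Q_h(\bar s_h,\bar a_h)\le\mathbb E\big[\hat V_h(\bar s_h)+\Delta_h(\bar s_h)\big].$$
Sum over $h$ and use concavity of the rewards:
$$(1-\alpha)J(\pi)+\alpha J(\pi^*)\le\mathbb E\,\hat V_1(s_1)+\sum_h\mathbb E\,\Delta_h(\bar s_h).\tag{5}$$

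**Step 2: the value of the executed policy.** Telescoping along the trajectory of $\pi$ gives
$$\mathbb E\,\hat V_1(s_1)-J(\pi)=\sum_h\mathbb E\big[\hat V_h(s_h)-\hat Q_h(s_h,a_h)-g_h(s_h,a_h)\big].$$
By Lemma B.2(a) and $|g|\le\tau+g^2/\tau$,
$$\mathbb E\,\hat V_1(s_1)-J(\pi)\le Hd\tau(K+3)+\frac{L^2}\tau\,\mathbb E\,e(\hat f).\tag{6}$$

**Step 3: moving to on-policy states.** By Jensen's inequality, $\mathbb E\,b(s_h)^2$ and $\mathbb E\,b(s_h^*)^2$ are at most $C^2$. Convexity of $b^2$ gives the same bound at $\bar s_h$. Lemma B.3 therefore yields
$$\mathbb E\,\Delta_h(\bar s_h)\le3\,\mathbb E\,\Delta_h(s_h)+LC/T.$$
Applying Lemma B.2(b) at $s_h$ to $\tilde Q_h(s_h,\cdot)$ and $\hat Q_h(s_h,\cdot)$ gives
$$\sum_h\mathbb E\,\Delta_h(s_h)\le4Hd\tau+\frac{1024\,d^2L^2}\tau\,\mathbb E\,e(\hat f)+\frac{HL^2C^2}{T\tau}.$$

**Step 4: summation.** Insert Step 3 and (6) into (5), and use $LC\le\tau+L^2C^2/\tau$:
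$$\alpha\big(J(\pi^*)-J(\pi)\big)\le Hd\tau(K+16)+\frac{3073\,d^2L^2}\tau\,\mathbb E\,e(\hat f)+\frac{4HL^2C^2}{T\tau}.$$
Summing over episodes proves (3). For the reference (1), Lemma B.4 gives $\mathcal E+HC^2\le cH(\sigma+C)^2\Lambda\ell$. Substituting this and the value of $\tau$ proves (4). ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal A=\{(\lambda,z)\in\mathbb R\times\mathbb R^{d-1}:\|z\|_\infty\le\lambda\le1\}$. Take $\mathcal P=\mathbb R_+$, $r_1=0$ and $r_2(s)=s$. For $v\in\{\pm1\}^{d-1}$, set
$$f_v(\lambda,z)=\tfrac14\lambda-\tfrac12\|z-\lambda v\|_\infty.$$
This is a minimum of $2(d-1)$ linear functions with values in $[-3/4,1/4]$, which proves part 1. Its maximum $1/4$ is attained at $(1,v)$.

On the ray $\{(\lambda,\lambda v)\}$, every other model equals $-3\lambda/4$. Fix $v_0$. For $v\ne v_0$, the models $f_v$ and $f_{v_0}$ differ by $1$ at $(1,v)$ and agree at every $(1,v')$ with $v'\notin\{v,v_0\}$. Listing the points $(1,v)$ with $v\ne v_0$ proves part 2.

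Next, every maximizer of a mixture $\sum_v\mu_vf_v$ lies on one of these rays. Suppose $\lambda>0$, and put $y=z/\lambda$ and $G(y)=\sum_v\mu_v\|y-v\|_\infty$.

- If some $\mu_v>1/2$, the triangle inequality gives $G(y)-G(v)\ge(2\mu_v-1)\|y-v\|_\infty$. A maximizer therefore has $y=v$.
- Otherwise $G(y)\ge1$, because a vertex at distance $\gamma<1$ from $y$ forces all others to distance at least $2-\gamma$. The mixture is then negative at $(\lambda,z)$, and the origin is better.

Run the algorithm on the auxiliary model $f_0=-3\lambda/4$. It visits at most $T$ rays away from the origin. Its run on $f_v$ can be coupled to this run until it first visits ray $v$ away from the origin. For uniform $v$, this never happens with probability at least $1-T/2^{d-1}\ge1/2$. On that event, every episode has regret at least $1/4$. ∎

### A.3 Proof of Theorem 5.4

The hidden model is one of many codewords, half of which are eliminated at each step. Following the true codeword pays when it survives. To test many codewords at once, the agent must keep weight spread over the survivors, and we show that such weight essentially halves at every step.

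Put
$$p=2^{1-H},\quad k=24H,\quad\varepsilon=k^{-2},\quad\eta=\varepsilon/4,\quad N=16^H,\quad d=1+\lceil17\varepsilon^{-2}\log N\rceil,$$
and let $\mathcal A=[-1,1]^d$.

**Step 1: codes and signals.** Every set of even size $N'\in[8^H,N]$ has codewords in $\{\pm1\}^{d-1}$ with balanced coordinates and pairwise inner products of magnitude at most $\varepsilon(d-1)$. To see this, draw the balanced coordinates independently and uniformly. Each product has mean $-1/(N'-1)\in[-\varepsilon/2,0]$. Hoeffding's inequality bounds the total failure probability by $N^2e^{-(d-1)\varepsilon^2/8}<1$.

Let $X_1=\{1,\dots,N\}$, and let $c_h$ be such a code on $X_h$. After action $a_h$, for $h<H$, the signal reveals a uniform coordinate $j$ and a uniform sign $\iota$. Set $X_{h+1}=\{x\in X_h:c_h(x)_j=\iota\}$. Then $|X_H|=pN$, and each $x$ belongs to $X_H$ with probability $p$.

**Step 2: payoffs.** For a vector $q$ on $X_1$, let $A_hq=\sum_{x\in X_h}q(x)\,(1,c_h(x))$. For $a=(a_1,\dots,a_H)$ with $a_H=(M,z)$, define
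$$\mathrm{dist}(a)=\min_q\max_h\|a_h-A_hq\|_\infty,$$
where $q$ ranges over probability vectors, and
$$W(a)=\min\Big\{\eta M-\mathrm{dist}(a),\ \min_{y\in X_H}\Big(\frac M{8k}-\frac{\langle c_H(y),z\rangle}{d-1}\Big)\Big\}.$$
Let $W^x$ be the same minimum without the term $y=x$. Put $F_0=\min(W,0)$. Put $F_x=W^x$ if $x\in X_H$, and $F_x=F_0$ otherwise.

These functions are concave, and are $1$-Lipschitz in $a_1,\dots,a_{H-1}$ for the sup norm. For $a_H\in\mathcal A$ they satisfy $0\le F_x-F_0\le2$. At any point, $W^x\ne W$ for at most one $x$.

**Step 3: every policy satisfies $\|W(a)_+\|_{L^2}\le6\eta p$.** Let $\mathrm{tail}(q,X)$ be the mass of $q$ on $X$ after deleting its $k$ largest entries there. It is nondecreasing in $X$. Let $\mathcal Q_h$ be the set of probability vectors $q$ with
$$\max_{i\le h}\|a_i-A_iq\|_\infty\le\tfrac\varepsilon2\,\mathrm{tail}(q,X_h).$$
Then $\mathcal Q_{h+1}\subset\mathcal Q_h$. Let $u_h=\max_{q\in\mathcal Q_h}\mathrm{tail}(q,X_h)$, with $u_h=0$ if $\mathcal Q_h$ is empty. Otherwise let $q_h$ be a maximizer. Both are determined before $X_{h+1}$ is drawn.

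*(i) Bounding the payoff.* Suppose $W(a)>0$. Then $M>0$, and some $q$ has all residuals at most $\eta M$. Hence $|q(X_H)-M|\le\eta M$, and every $y\in X_H$ satisfies
$$q(y)\le\frac M{8k}+\eta M+\varepsilon q(X_H)\le\frac M{4k}.$$
It follows that $\mathrm{tail}(q,X_H)\ge M/2$, so $q\in\mathcal Q_H$. Therefore $W(a)\le\eta M\le2\eta u_H$.

*(ii) Stability.* Take $q\in\mathcal Q_{h+1}$, and let $v$ be the restriction of $q-q_h$ to $X_h$. Then $\|A_hv\|_\infty\le\varepsilon u_h$. Pairing with a codeword gives
$$\|v\|_\infty\le\varepsilon\|v\|_1+\varepsilon u_h.$$
Outside the $k$ largest entries of $q_h$, the negative part of $v$ has mass at most $u_h$. Hence
$$\|v\|_1=2\|v_-\|_1+\sum_xv(x)\le2k\|v\|_\infty+(2+\varepsilon)u_h.$$
Together these give $\|v\|_\infty\le4\varepsilon u_h$. The indicator of $X_{h+1}$ on $X_h$ is $(1+\iota c_h(x)_j)/2$, so $v(X_{h+1})\le\varepsilon u_h$. Deleting from $q$ the $k$ points of $X_{h+1}$ where $q_h$ is largest yields
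$$u_{h+1}\le\mathrm{tail}(q_h,X_{h+1})+5u_h/k.\tag{7}$$

*(iii) Halving.* Condition on the history through $a_h$. For any nonnegative $v$ on $X_h$, the variable $v(X_{h+1})$ has mean $\|v\|_1/2$ and variance at most $(\varepsilon\|v\|_1^2+\|v\|_2^2)/4$.

Let $S$ index the $3k/2$ largest entries of $q_h$ on $X_h$. By Chebyshev's inequality, more than $k$ points of $S$ survive with probability at most $6/k+9/k^2$. In that case the new tail is at most $u_h$. Otherwise it is at most $q^\circ(X_{h+1})$, where $q^\circ$ is the restriction of $q_h$ to $X_h\setminus S$. Since $\|q^\circ\|_1\le u_h$ and $\|q^\circ\|_\infty\le2u_h/k$,
$$\mathbb E\,\mathrm{tail}(q_h,X_{h+1})^2\le\Big(\frac{1+\varepsilon+2/k}4+\frac6k+\frac9{k^2}\Big)u_h^2\le\Big(\frac12+\frac7k\Big)^2u_h^2.$$
With (7), this gives $\|u_{h+1}\|_{L^2}\le\frac12(1+1/H)\|u_h\|_{L^2}$. Since $u_1\le1$, we get $\|u_H\|_{L^2}\le3p$, and (i) completes the step.

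**Step 4: the dynamics.** Let $\kappa=10H\sqrt d/(\eta p)$ and $\sigma=1$. The state consists of $H-1$ memory blocks in $\mathbb R^d$ and one payoff coordinate. The payoff coordinate is the terminal reward, and all other rewards are zero.

At step $h<H$, every model writes $\kappa a_h$ in block $h$ and copies the earlier blocks. At step $H$, model $x$ writes $F_x(\tilde a)$ in the payoff coordinate. Here $\tilde a$ consists of the memory blocks divided by $\kappa$, followed by $a_H$. All other outputs are zero.

Assumption 5.1 holds with $\mathcal P=\{0\}\times\mathbb R_+$, $L=1$, $b=2$, $C=3$ and $D=4\kappa\sqrt{dH}$. The memory noise satisfies
$$\mathbb E\|\tilde a-a\|_\infty^2\le dH^2/\kappa^2=(\eta p/10)^2.$$

**Step 5: regret.** Let $\delta_x$ be the point mass at $x$. Playing $a_h=A_h\delta_x$ gives $F_x(a)=\eta\mathbf 1\{x\in X_H\}$. So the optimal value in model $x$ is at least $0.9\eta p$.

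For any within-episode policy, the joint law of $\tilde a$ and the signals does not depend on $x$. By Step 3, $\|W(\tilde a)_+\|_{L^2}\le6.1\eta p$. For large $H$, evaluating the payoffs at $\tilde a$,
$$\frac1N\sum_x\mathbb E(F_x-F_0)^2\le p(6.1\eta p)^2+\frac4N\le40\eta^2p^3,$$
$$\frac1N\sum_x\mathbb E(F_x-F_0)\le6.1\eta p^2+\frac2N\le7\eta p^2.$$

Let $T=\lfloor1/(200\eta^2p^3)\rfloor$, and let $\mathbb P_x$ be the law of the whole run with payoff $F_x$. The first bound and the chain rule show that $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)$ averages at most $0.1$. By Pinsker's inequality, the total-variation distance averages at most $0.23$.

Let $Y_x\in[0,1]$ be the fraction of episodes whose policy has value above $\eta p/2$ in model $x$. Since $F_0\le0$, the second bound and Markov's inequality give $\frac1N\sum_x\mathbb E_0Y_x\le14p$. The Bayesian regret is therefore at least
$$0.4\,\eta pT\,(1-0.23-14p)\ge\frac{\eta pT}4\ge\frac1{80}\sqrt{T/p}.\qquad∎$$

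## Appendix B: Useful Lemmas

**Lemma B.1 (Ellipsoid Certificate).** *Let $Q$ and $\hat Q$ be continuous and concave on $\mathcal A$, and write $p_\theta=p_\theta(\hat Q)$. Then $\max\hat Q-\mathbb E_{p_\theta}\hat Q\le2d\theta$. Moreover,*
$$\|Q-\hat Q\|_{L^2(p_\theta)}\le\frac\theta{8\sqrt d}\quad\Longrightarrow\quad\max Q\le\max\hat Q+4d\theta.$$

*Proof.* By rotational symmetry, (2) is unchanged if $B$ ranges over all matrices of positive determinant. Change coordinates so that its solution is $m=0$, $B=I$. Fix $x\in\mathcal A$ and a unit vector $u$ with $\langle u,x\rangle=\|x\|$. For $0\le\epsilon<1/2$, define the affine map
$$R_\epsilon(z)=(1-2\epsilon)z+\epsilon(1+\langle u,z\rangle)x.$$
For $z\in\mathbb B$, this is a convex combination of $z$, $x$ and $0$, with weight $\epsilon(1-\langle u,z\rangle)$ on $0$. Thus $R_\epsilon(\mathbb B)$ is feasible for (2). Its determinant is $(1-2\epsilon)^{d-1}(1-2\epsilon+\epsilon\|x\|)$.

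The density $\rho$ is continuously differentiable with compact support. Differentiating the density of $R_\epsilon(Z)$ shows that, for every continuous $G$,
$$\frac{\mathrm d}{\mathrm d\epsilon}\Big|_{\epsilon=0}\mathbb E\,G(R_\epsilon(Z))=\mathbb E[G(Z)\psi(Z)],$$
where
$$\psi(z)=-\|x\|-(1+\langle u,z\rangle)\langle x,\nabla\log\rho(z)\rangle+2\big(d+\langle z,\nabla\log\rho(z)\rangle\big).$$
Since $\|Z\|^2\sim\mathrm{Beta}(d/2,d+3)$, beta moments give
$$\mathbb E\langle u,\nabla\log\rho(Z)\rangle^2=\frac{(d+2)(3d+4)}{d+1}\le11d,$$
$$\mathbb E\big(d+\langle Z,\nabla\log\rho(Z)\rangle\big)^2=\frac{d(3d+4)}{d+1}\le4d.$$
Hence $\|\psi\|_{L^2(\rho)}\le8\sqrt d\,(\|x\|+1)$.

Optimality in (2) implies $\mathbb E[\hat Q\psi]\le\theta(2d-\|x\|)$. Concavity of $Q$, together with $\mathbb EZ=0$ and $Q(0)\ge\mathbb EQ(Z)$, implies
$$\mathbb E\,Q(R_\epsilon(Z))\ge(1-\epsilon)\mathbb E\,Q(Z)+\epsilon Q(x).$$
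Writing $\delta=\|Q-\hat Q\|_{L^2(p_\theta)}$, we conclude that
$$Q(x)-\mathbb E\,Q(Z)\le\mathbb E[Q\psi]\le\theta(2d-\|x\|)+8\sqrt d\,\delta\,(\|x\|+1).$$
Taking $Q=\hat Q$ proves the first claim. If $\delta\le\theta/(8\sqrt d)$, the right side is at most $(2d+1)\theta$. Also $\mathbb EQ(Z)\le\max\hat Q+\theta$, which proves the second claim. ∎

**Lemma B.2 (Random Temperature).** *Let $Q,\hat Q$ be as above, $p=p(\hat Q)$ and $\Delta=(\max Q-\max\hat Q)_+$. Then*

*(a)* $\ \max\hat Q-\mathbb E_p\hat Q\le d\tau(K+2)$;

*(b)* $\ \Delta\le4d\tau+\dfrac{1024\,d^2}\tau\,\mathbb E_p(Q-\hat Q)^2+\dfrac{\Delta^2}{T\tau}$.

*Proof.* The mean temperature is at most $\tau(1+K/2)$, so Lemma B.1 gives (a).

For (b), write $\theta_j=2^j\tau$. The claim is immediate if $\Delta\le4d\tau$. It is also immediate if $\Delta>8d\theta_K$, since then $\Delta\ge T\tau$. Otherwise, $4d\theta_j<\Delta\le8d\theta_j$ for some $0\le j\le K$. The contrapositive of Lemma B.1 gives
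$$\mathbb E_p(Q-\hat Q)^2\ge2^{-j-1}\frac{\theta_j^2}{64d}=\frac{\tau\theta_j}{128d}\ge\frac{\tau\Delta}{1024\,d^2}.\qquad∎$$

**Lemma B.3 (Coverage by Noise).** *With $s_h,s_h^*,\bar s_h$ and $\alpha$ as in A.1, every nonnegative function $\chi_h$ satisfies*
$$\mathbb E\,\chi_h(\bar s_h)\le3\,\mathbb E\,\chi_h(s_h)+T^{-1}\sqrt{\mathbb E\,\chi_h(\bar s_h)^2}.$$

*Proof.* For $h=1$ the states coincide. For $h>1$, condition on $\xi_h$ and on both trajectories through the actions at step $h-1$. The common noise cancels in $s_h^*-s_h$, so this difference is now fixed. Thus $s_h$ and $\bar s_h$ are Gaussian with covariance $\sigma^2I$, and their means are $\gamma\sigma$ apart, where $\gamma=\alpha\|s_h^*-s_h\|/\sigma$.

The log density ratio of $\bar s_h$ to $s_h$, evaluated at $\bar s_h$, has law $\mathcal N(\gamma^2/2,\gamma^2)$. By Assumption 5.1, $\|s_h^*-s_h\|\le D\sqrt{2\ell}$ except with probability $2e^{-2\ell}$. On that event $\gamma\le1/(4\sqrt\ell)\le1$, and the log ratio exceeds $1$ with probability at most $e^{-1/(8\gamma^2)}\le e^{-2\ell}$.

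The density ratio therefore exceeds $3$ with total probability at most $3e^{-2\ell}\le T^{-2}$. Change measure where the ratio is at most $3$, and apply Cauchy–Schwarz on the complement. ∎

**Lemma B.4 (Prediction Error of the Posterior Mean).** *For the reference (1),*
$$\mathcal E\le2\Lambda\big(8\sigma^2+HC^2\log(2HT^2)\big)+2HC^2.$$

*Proof.* Put $\lambda=1/(8\sigma^2)$. In episode $t$, let $v_h=(f_h-f_h^*)(s_h,a_h)$ and
$$U_t(f)=\exp\Big(2\lambda\sum_h\langle v_h,w_h\rangle-\lambda e_t(f)\Big).$$
Then $\phi_{t+1}(f)\propto\phi_t(f)U_t(f)$. Each $v_h$ is determined before $w_h$, and $8\lambda^2\sigma^2=\lambda$. Hence $U_t(f)^2\exp(\lambda e_t(f))$ has conditional mean one given $\mathcal H_t$. By Cauchy–Schwarz,
$$\mathbb E[U_t(f)\mid\mathcal H_t]\le\sqrt{\mathbb E[\exp(-\lambda e_t(f))\mid\mathcal H_t]}\le1-\frac12\,\mathbb E\Big[\frac{e_t(f)}{8\sigma^2+e_t(f)}\,\Big|\,\mathcal H_t\Big].$$

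Let $S_t=\sum_f\phi(f)\prod_{i<t}U_i(f)$, so that $S_1=1$ and $S_{t+1}/S_t=\sum_f\phi_t(f)U_t(f)$. Keeping only the atom $f^\circ$ gives $\mathbb E\log S_{T+1}\ge\log\phi(f^\circ)-1/8\ge-\Lambda$. Using $\log x\le x-1$ and telescoping,
$$\sum_t\mathbb E\sum_f\phi_t(f)\frac{e_t(f)}{8\sigma^2+e_t(f)}\le2\Lambda.$$

Convexity gives $e_t(\hat f_t)\le\sum_f\phi_t(f)e_t(f)$. On the event that $b(s_h)^2\le C^2\log(2HT^2)$ throughout episode $t$, every denominator above is at most $8\sigma^2+HC^2\log(2HT^2)$. These events contribute the first term of the claim.

The event fails with probability at most $T^{-2}$, and $\mathbb E\,b(s_h)^4\le2C^4$. By Cauchy–Schwarz, its failure contributes at most $2HC^2/T$ per episode. ∎

## Appendix C: Additional Related Work

Dong, Yang and Ma [4] are closest in aim. They avoid the eluder dimension and obtain local optimality for smooth deterministic dynamics. They also obtain $T^{7/8}$ global regret for concave neural bandits with deterministic rewards. Theorem 5.2 gives a global $\sqrt T$ bound for stochastic, nonsmooth, closed-loop control, at the price of polynomial dependence on the action dimension.

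Plevrakis and Hazan [20] obtain $\sqrt T$ regret for linear dynamics with convex costs, against linear controllers. Gaussian process noise is exploited in [21, 22], whose bounds retain an information gain or an eluder dimension. Wang, Hong and Wang [23] remove the eluder dimension for strongly KL-regularized contextual bandits.

For $H=1$, our problem is a convex bandit. Exploratory distributions for that case go back to [11, 12], Foster et al. [13] turn them into a reduction to regression, and [15] gives a recent sharper regret bound. Lemmas B.1 and B.2 provide an explicit version of this one-step tool. Their ellipsoid perturbation follows the idea behind John's theorem [17], and the temperature weights follow inverse-gap weighting [16].

The telescoping in A.1 is the performance-difference argument of [10]. Lemma B.4 is a tempered-posterior argument in the style of [18], and the stability step in A.3 is a null-space argument from compressed sensing [19]. The new ingredient in the upper bound is the combination of (5) with Lemma B.3, which extends one-step exploration to the whole horizon at polynomial cost.
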